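\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\begin{document}

\title{The Price of Dividing a Privacy Budget: Limits of Gaussian Noise Addition in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Private federated learning (FL) usually adds Gaussian noise to uploads of bounded sensitivity and divides a privacy budget among them, often adaptively. We determine, up to logarithmic factors, how much this design can lose against an arbitrary mechanism under zero-concentrated differential privacy (zCDP). For every small $\rho$, we construct a task that one $\rho$-zCDP upload solves with probability $0.99$. Every adaptive sequence of Gaussian mechanisms with total budget $o(\rho^{2/3}/\ln(1/\rho))$ solves it with probability at most $0.01$, whatever the queries, the number of rounds and the allocation rule. The bound persists when the sequence may also contain pure differentially private mechanisms and arbitrary $0.99\rho$-zCDP mechanisms. Dividing a budget can therefore have a polynomial cost in itself. We then show that the exponent $2/3$ is exact, by simulating any $\rho$-zCDP mechanism with scalar Gaussian queries. Finally, for user-level privacy with a constant total budget and data arriving over $T$ communication rounds, we show that the worst-case price of Gaussian noise addition is a factor $\widetilde\Theta(T^{1/3})$ in the budget.
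\end{abstract}
\begin{IEEEkeywords}
Federated learning, differential privacy, Gaussian mechanism, privacy budget allocation, lower bound.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), mobile terminals (MTs) keep their data and send only computed messages to a server~\cite{McMahan}. These messages can still reveal individual records, so an MT that distrusts the server randomizes them to obtain differential privacy (DP). The usual recipe is to compute a function of bounded sensitivity, add Gaussian noise, and charge the upload to a privacy budget by adding up the log-moments of the privacy loss~\cite{Abadi,BunSteinke}.

Much effort has gone into spending this budget well. The works in~\cite{LeeKifer} and~\cite{Yu} varied the noise during training, and the work in~\cite{Biccari} treated the allocation as an optimal control problem. Wei~\emph{et al.}~\cite{Wei} derived a convergence bound with an optimal number of communication rounds. They proposed to shorten the training and recalculate the noise whenever progress stalls, and left the design of better allocation schemes open. This raises the question of how good the best scheme can be. If the uploaded functions, the number of rounds and the noise levels are all chosen freely and adaptively, can noise addition do whatever any equally private mechanism can?

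There are reasons to expect a positive answer. On any one pair of adjacent datasets, a mechanism with Gaussian DP is a post-processing of a Gaussian mechanism~\cite{DRS}, although the post-processing depends on the pair. Steinke~\cite{Steinke} formalized the model of adaptive Gaussian queries with a total budget and asked whether it can match the exponential mechanism. The work in~\cite{LM} showed that it can select from a set $\mathcal Y$ with nearly the same error, losing only a factor $(\log\log|\mathcal Y|)^{O(1)}$. Negative results are known in other models. The work in~\cite{Asi} proved lower bounds for selection through federated aggregation interfaces, and the work in~\cite{JMR} separated fully interactive from sequentially interactive local protocols. We know of no earlier polynomial separation between a single upload with concentrated DP and unrestricted Gaussian queries.

In this paper, we give such a separation and show that its exponent is the best possible. Privacy is measured by zero-concentrated DP (zCDP), under which Gaussian charges add exactly. Our contributions are the following.
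\begin{itemize}
\item We construct a $\rho$-zCDP mechanism on $O(\rho^{-1/2})$ records that Gaussian queries cannot imitate with a budget below $c\rho^{2/3}/\ln(1/\rho)$ (Theorems~\ref{thm:mech} and~\ref{thm:lower}). This covers vector queries of any dimension, any number of rounds and every adaptive allocation scheme.
\item The same bound holds if the protocol may also use any pure DP mechanism and any $\theta\rho$-zCDP mechanism, for a fixed $\theta<1$. For example, one upload at level $\rho$ solves a task that $c\rho^{-1/3}/\ln(1/\rho)$ adaptive uploads at level $0.99\rho$ cannot solve.
\item To show that the bound is tight up to logarithms, we simulate every $\rho$-zCDP mechanism by scalar Gaussian queries with budget $\widetilde O(\rho^{2/3})$ (Theorem~\ref{thm:upper}).
\item For user-level privacy with total budget $\bar\rho$ and data arriving over $T$ rounds, we show that the Gaussian budget needed in the worst case is $\widetilde\Theta(T^{1/3}\bar\rho^{2/3})$ (Theorem~\ref{thm:rounds}). The separation thus also occurs at constant privacy levels.
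\end{itemize}

The lower bound is the main result. Its construction and proof borrow several ideas. We damp the output on inconsistent data, in the spirit of propose-test-release~\cite{DworkLei}. We use the score calculation behind fingerprinting~\cite{BUV}, in a form that relates Fisher and mutual information~\cite{BarnesOzgur}. We also use encryption with a long key, as in the bounded-storage model~\cite{Maurer,NZ}, and approximate subadditivity of the Hellinger distance~\cite{Jayram}. The ingredients of the simulation are credited in Section~\ref{sec:sim}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:privacy} presents the task and the mechanism, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:sim} treats the simulation and the dependence on $T$, and Section~\ref{sec:concl} concludes.

\begin{table}[ht]\caption{Main Notation}\centering
\begin{tabular}{c|l}\hline
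$x,\ n$ & A dataset and its number of records\\
$\rho,\ B$ & Level of the mechanism; budget of a protocol\\
$\theta\rho$ & Largest charge of a general step\\
$m,\ r$ & Number of items; committee size\\
$k$ & Number of key records, and of ciphertext records\\
$\tau_a,\ u_a$ & Key and bias of item $a$\\
$\Pi_t,\ N$ & Transcript of $t$ epochs; number of epochs\\
$U,\ T$ & Numbers of MTs and of communication rounds\\\hline
\end{tabular}\end{table}

\section{Preliminaries}\label{sec:prelim}
This section describes the threat model and the protocols under study, and then collects the facts about zCDP that we need.

\subsection{Threat Model}
An MT holds $x\in\mathcal X^n$, where $\mathcal X$ is finite. Two datasets are at distance $d$ if they differ in $d$ positions, and are adjacent if $d=1$. The server follows the protocol but sees every upload.

\begin{definition}[zCDP~\cite{BunSteinke}]
A mechanism with output laws $P_x$ is $\rho$-zCDP if, for all adjacent $x,x'$ and all $\alpha>1$,
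\[
D_\alpha(P_x\|P_{x'})\triangleq\frac{1}{\alpha-1}\ln\E_{P_x}\Big(\frac{dP_x}{dP_{x'}}\Big)^{\alpha-1}\le\alpha\rho .
\]
It is $\epsilon$-DP (pure DP) if $P_x\le e^\epsilon P_{x'}$ for all adjacent $x,x'$.
\end{definition}

The output laws of a zCDP mechanism are mutually absolutely continuous. We write $\TV$ for total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The latter is jointly convex and at most $\KL(P\|P')$.

\subsection{Protocols with a Privacy Budget}
A \emph{protocol} is a sequence of steps of any bounded length. Each step applies a mechanism to $x$ with fresh randomness. The server chooses it from its own coins and the earlier outputs, and pays one of three charges.
\begin{enumerate}
\item A \emph{Gaussian step} uploads $f(x)+\mathcal N(0,\sigma^2\mathbf I)$, where $f$ is any vector-valued function of $L_2$ sensitivity at most $\Delta$. Its charge is $\Delta^2/(2\sigma^2)$.
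\item A \emph{pure step} is any $\epsilon$-DP mechanism. Its charge is $\epsilon^2/2$.
\item A \emph{general step} is any $\beta$-zCDP mechanism. Its charge is $\beta$.
\end{enumerate}
In each case, a step of charge $\beta$ is $\beta$-zCDP~\cite{BunSteinke}. The final output is an arbitrary function of the transcript and the coins.

\begin{definition}
A protocol has \emph{budget} $B$ if its charges always sum to at most $B$. It is \emph{Gaussian} if all its steps are Gaussian. It is \emph{$\beta_0$-divided} if each of its general steps has charge at most $\beta_0$.
\end{definition}

A Gaussian protocol is $\beta_0$-divided for every $\beta_0>0$. With full participation, the noise recalculation rule of~\cite[Theorem 4]{Wei} is this budget constraint with $B=\epsilon^2/(4\ln(1/\delta))$.

\subsection{Basic Properties}
Part 1) below is from~\cite{BunSteinke}. Part 2) combines group privacy with the R\'enyi filter of~\cite{FZ}.

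\begin{lemma}\label{lem:basic}
1) Suppose that $D_\alpha(P\|P')\le\alpha s$ for all $\alpha>1$, and let $\epsilon=s+2\sqrt{s\ln(1/\delta)}$. Then $P(\ln(dP/dP')>\epsilon)\le\delta$, and so $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

2) Run a protocol of budget $B$ twice, allowing the dataset to change between steps. Suppose that after any given partial transcript, the two runs use datasets at distance at most $d$. Then the transcript laws satisfy $D_\alpha(P\|P')\le\alpha d^2B$ and $\KL(P\|P')\le d^2\,\E_P[\text{total charge}]$.
\end{lemma}
\begin{IEEEproof}
Part 1) is Markov's inequality at $\alpha=1+\sqrt{\ln(1/\delta)/s}$. For part 2), a step of charge $\beta$ has $D_\alpha\le\alpha d^2\beta$ and $\KL\le d^2\beta$ at distance $d$~\cite{BunSteinke}. Let $Z_j$ be the log-likelihood ratio and $B_j$ the total charge after $j$ steps. Then $\exp((\alpha-1)(Z_j-\alpha d^2B_j))$ is a supermartingale under $P$, which gives the first bound. The second is the chain rule.
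\end{IEEEproof}

We also use the Efron--Stein, Han, Hoeffding and Pinsker inequalities and the variational formula for relative entropy, all found in~\cite{BLM}.

\section{Privacy Analysis}\label{sec:privacy}
In this section, we define the task and a mechanism that solves it. We then bound the moments of its privacy loss.

\subsection{The Committee Task}
The data describe exponentially many items. Each item has $k$ encrypted bits, and its key is held by a committee of $r$ records. The task is to name \emph{any one} item and estimate the mean of its bits.

Fix $\theta,\eta\in(0,1)$. Choose $\gamma\in(0,1/10)$ such that
\begin{equation}\label{eq:gamma}
\sqrt{\theta(1+\gamma)}\le(1-\gamma)(1-5\gamma).
\end{equation}
Then choose an integer $Q$ so large that $\lambda=\ln(4Q/\eta)$ satisfies
\begin{equation}\label{eq:Q}
(4/Q)\,e^{(1-\gamma)\lambda+5}\le\eta/2 .
\end{equation}
In Sections~\ref{sec:privacy} and~\ref{sec:lower}, all constants depend only on $\theta$ and $\eta$, and $\rho$ is sufficiently small in terms of them.

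Let $r$ be the least integer with $4\rho r^3\ln2\ge\lambda^2/(1-4\gamma)^2$, and let $m=2^r$. Then $r=\Theta(\rho^{-1/3})$ and
\begin{equation}\label{eq:r}
\frac{\lambda}{1-4\gamma}\le2r\sqrt{\rho\ln m}\le\frac{\lambda}{1-5\gamma}.
\end{equation}
Let $k=\lceil C_0/\sqrt\rho\,\rceil$, with $C_0$ fixed in the proof of Theorem~\ref{thm:mech}. Put $k_0=\lfloor16^{-1/\gamma}k\rfloor$ and $n=2k$. Any larger $n$ is handled by adding constant records that are ignored.

\begin{lemma}\label{lem:design}
There are $r$-element sets $S_1,\ldots,S_m\subseteq[k]$ with the following property. For every $D\subseteq[k]$ with $|D|\le k_0$, fewer than $k$ indices $a$ satisfy $|S_a\cap D|>\gamma r$.
\end{lemma}
\begin{IEEEproof}
Draw the sets independently and uniformly. For fixed $D$, a given index qualifies with probability at most $2^r(k_0/k)^{\gamma r}\le8^{-r}$. Hence $k$ indices qualify with probability at most $m^k8^{-rk}=4^{-rk}$. There are at most $2^k$ sets $D$.
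\end{IEEEproof}

A \emph{key} is a map $\tau:[m^3]\to\{\pm1\}$. A \emph{ciphertext} is a pair $(j,e)\in[m^3]\times\{\pm1\}$, and it decrypts to $e\tau(j)$. A dataset has $k$ key records and $k$ ciphertext records. The $i$-th key record lists one key for each item $a\in[m]$ with $i\in S_a$. Each ciphertext record lists one ciphertext for every item. (To have a common universe $\mathcal X$, give all records all fields and ignore the unused ones.)

Let $\hat u_a(x,\tau)$ be the mean of the $k$ ciphertexts of item $a$ after decryption with $\tau$. Call $x$ \emph{consistent} if, for each $a$, all members of $S_a$ list the same key $\tau_a$. Partition $[-\frac12,\frac12]$ into intervals $I_1,\ldots,I_Q$ of length $1/Q$. On a consistent dataset, an output $(a,b)$ is \emph{correct} if $\hat u_a(x,\tau_a)\in I_b$.

The input distribution $\mu$ is as follows. Independently for each $a$, draw a uniform key $\tau_a$ and a uniform bias $u_a\in[-\frac12,\frac12]$. Write $\omega=(\tau_a,u_a)_{a\in[m]}$. Give $\tau_a$ to all members of $S_a$. Given $\omega$, all ciphertexts are independent. Each ciphertext of item $a$ is $(j,V\tau_a(j))$, where $j$ is uniform and the plaintext $V\in\{\pm1\}$ is independent of $j$ with mean $u_a$.

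\subsection{The Committee Mechanism}
The mechanism must be private on all datasets, including inconsistent ones. Let $d(x)$ be the least number of key records that must be changed to make $x$ consistent. Let $v_{a,\tau}(x)$ be the fraction of $S_a$ that lists $\tau$ for item $a$. With $\nu=\eta/(16Q)$, define
\begin{align*}
\psi(x)&=(1-d(x)/k_0)_+,\\
\phi(v)&=\min\{1,(v-\gamma)_+/(1-2\gamma)\},\\
\chi_b(u)&=\min\{1,\operatorname{dist}(u,\mathbb R\setminus I_b)/\nu\},
\end{align*}
and the score
\begin{equation}\label{eq:score}
q_{a,b}(x)=\psi(x)\sum_\tau\phi(v_{a,\tau}(x))\,\chi_b(\hat u_a(x,\tau)).
\end{equation}

\begin{algorithm}
\caption{Committee Mechanism}\label{alg:mech}
\KwData{A dataset $x$}
Draw $a\in[m]$ uniformly\;
For each $b\in[Q]$, output $(a,b)$ with probability $(1-\eta/4)\,e^{\lambda q_{a,b}(x)}/(e^\lambda+Q-1)$\;
With the remaining probability, output $\bot$\;
\end{algorithm}

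We check that these probabilities are valid. If at least two keys have $v_{a,\tau}>\gamma$, then $\sum_\tau(v_{a,\tau}-\gamma)_+\le1-2\gamma$. Thus $\sum_\tau\phi(v_{a,\tau})\le1$ in every case, and $\sum_bq_{a,b}\le1$. By convexity, $\sum_be^{\lambda q_{a,b}}\le e^\lambda+Q-1$. Hence $\bot$ always has probability at least $\eta/4$.

\subsection{Bound on the Moments}
A change of one record causes a small privacy loss on most outputs and a much larger loss on a rare set. The next lemma handles this situation.

\begin{lemma}\label{lem:moment}
Let $Z=\ln(dP/dP')$ for mutually absolutely continuous $P,P'$, and let $\epsilon_0,\epsilon_1\le1$. Suppose that $|Z|\le\epsilon_1$ on an event $E$ and $|Z|\le\epsilon_0$ off it. If
\[
\epsilon_0^2\le\frac{\gamma\rho}{9}\quad\text{and}\quad
P(E)\exp\Big(1+\frac{\epsilon_1^2}{4(1-\gamma)\rho}\Big)\le\gamma\rho,
\]
then $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.
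\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

\begin{theorem}\label{thm:mech}
For all sufficiently small $\rho$, Algorithm~\ref{alg:mech} is $\rho$-zCDP. On $x\sim\mu$, its output is correct with probability at least $1-\eta$.
\end{theorem}
\begin{IEEEproof}
Let $x,x'$ be adjacent. If they differ in a ciphertext record, every $\hat u_a(\cdot,\tau)$ changes by at most $2/k$. Every score then changes by at most $2/(k\nu)$.

Suppose that they differ in a key record. If $\psi(x)=\psi(x')=0$, the output laws agree. Otherwise, the key records of both datasets agree with those of one consistent dataset outside a set $D$ with $|D|\le k_0$. Call $a$ \emph{contested} if $|S_a\cap D|>\gamma r$. For an uncontested item, the same key has $\phi=1$ in both datasets, and all other keys have $\phi=0$. Its scores therefore change only through $\psi$, by at most $1/k_0$. For a contested item, at most one key loses a vote and at most one gains a vote. Its scores change by at most
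\[
\frac1{k_0}+\frac1{(1-2\gamma)r}\le\frac1{(1-3\gamma)r}.
\]

Let $E$ be the set of outputs that name a contested item, with $E=\emptyset$ in the other cases. By Lemma~\ref{lem:design}, $E$ has probability at most $k/m$ under either dataset. On $E$, the absolute privacy loss is at most $\epsilon_1=\lambda/((1-3\gamma)r)$. On the other pairs $(a,b)$ it is $O(1/k)$. The probability of $\bot$ thus changes by $O(1/k+k/m)=O(1/k)$, and it is at least $\eta/4$. So the absolute loss off $E$ is at most $\epsilon_0=C_1/k$, with $C_1$ independent of $C_0$.

Take $C_0=3C_1/\sqrt\gamma$, so that $\epsilon_0^2\le\gamma\rho/9$. By~\eqref{eq:r} and $1-4\gamma\le(1-\gamma)(1-3\gamma)$,
\[
\frac{\epsilon_1^2}{4(1-\gamma)\rho}\le(1-\gamma)\ln m .
\]
Since $ekm^{-\gamma}\le\gamma\rho$ for small $\rho$, Lemma~\ref{lem:moment} proves privacy.

For accuracy, let $a$ be the drawn item. The probability that $u_a$ is within $2\nu$ of an interval endpoint is at most $4\nu Q=\eta/4$. The probability that $|\hat u_a(x,\tau_a)-u_a|>\nu$ is at most $1/(k\nu^2)\le\eta/4$. If neither happens, the correct $b$ has score $1$. It is then output with probability $(1-\eta/4)e^\lambda/(e^\lambda+Q-1)\ge1-\eta/2$.
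\end{IEEEproof}

Answering for an item fixed in advance would cost order $r^{-2}$. The mechanism pays only order $r^{-3}$, because any one pair of adjacent datasets puts an exponentially small fraction of the items at risk.

\section{Performance Analysis of Divided Budgets}\label{sec:lower}
We now show that a divided protocol can recover at most a logarithmic part of this saving.

\begin{theorem}\label{thm:lower}
For all $\theta,\eta\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently small $\rho$. Every $\theta\rho$-divided protocol with budget
\begin{equation}\label{eq:B}
B=\frac{c\,\rho^{2/3}}{\ln(1/\rho)}
\end{equation}
is correct on $x\sim\mu$ with probability at most $\eta$.
\end{theorem}

The proof follows the evidence that the transcript carries about each bias. Only polynomially many items ever acquire noticeable evidence. No item passes from little evidence to enough evidence in one epoch. After that, the remaining budget is too small to finish any one of polynomially many items.

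\subsection{Epochs and Fresh Ciphertexts}
Choose $c$ so that
\begin{equation}\label{eq:c}
r^2B\ln(1/\rho)\le1/25 .
\end{equation}
By averaging, we may fix the coins of the server. A Gaussian step can be replaced by $j$ copies with $j$ times the variance, followed by averaging, at the same total charge. We may therefore assume that only pure steps have charge above $\theta\rho$.

Group the steps greedily into \emph{epochs}. A new epoch starts whenever the next step would raise the charge of the current nonempty epoch above $\theta\rho$. Given the past, an epoch is either a protocol of budget $\theta\rho$ or a single $\sqrt{2B}$-DP step. Two consecutive epochs have total charge above $\theta\rho$. After padding with empty epochs, there are thus exactly $N=\lceil2B/(\theta\rho)\rceil+1$ of them. Let $\Pi_t$ be the transcript of the first $t$ epochs, and put $\ell=kN$. For small $\rho$,
\begin{equation}\label{eq:sizes}
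N\le\ell\le1/\rho,\qquad n^2B\le1/\rho,\qquad kB=O(\rho^{1/6}).
\end{equation}

In the \emph{real} experiment, we draw $(\omega,x)$ as in the definition of $\mu$ and run every epoch on $x$. In the \emph{ideal} experiment, we draw $(\omega,x)$ in the same way. However, each epoch is run on the key records of $x$ together with a fresh set of ciphertext records, drawn independently given $\omega$. Correctness is judged against $x$ in both experiments.

\begin{lemma}\label{lem:fresh}
The laws of $(\omega,x,\Pi_N)$ in the two experiments are within total variation distance $2\sqrt{kB}+5kB$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fresh}.
\end{IEEEproof}

This distance tends to zero with $\rho$. For the rest of the section, probabilities refer to the ideal experiment. Let $\omega_{-a}$ denote the keys and biases of all items other than $a$. We define the \emph{evidence} about item $a$ by
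\begin{equation}\label{eq:Z}
Z_{a,t}=\ln\frac{dP_{\Pi_t\mid\omega_{-a},u_a}}{dP_{\Pi_t\mid\omega_{-a}}}(\Pi_t),\qquad Z_{a,0}=0 .
\end{equation}
The key $\tau_a$ is averaged out in both laws.

By Lemma~\ref{lem:basic}, any two fixings of all keys and all fresh ciphertexts give transcript laws with relative entropy at most $n^2B$. By convexity, every conditional mutual information between parts of these data and $\Pi_t$ is at most $n^2B$.

\subsection{Few Items Acquire Evidence}
\begin{lemma}\label{lem:few}
For every $t\le N$, $\sum_{a=1}^m\Pr[Z_{a,t}>1]\le7\rho^{-2}$.
\end{lemma}
\begin{IEEEproof}
Fix all keys, and let $p_u$ be the density of $\Pi_t$ given the bias vector $u$. It depends on $u$ only through the array $\mathbf V$ of fresh plaintexts, which contains $\ell$ independent bits $V_{a,1},\ldots,V_{a,\ell}$ for each item. Differentiation of this finite mixture gives
\[
\frac{\partial\ln p_u}{\partial u_a}(\Pi_t)=\E[R_a\mid\Pi_t],\qquad R_a=\sum_{i=1}^{\ell}\frac{V_{a,i}-u_a}{1-u_a^2},
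\]
where $\omega$ is held fixed. The summands are independent and centered, with range at most $8/3$. By Hoeffding's lemma, $\E e^{\langle v,R\rangle}\le e^{\ell\|v\|^2}$ for all $v\in\mathbb R^m$. The variational formula at $v=\E[R\mid\Pi_t]/(2\ell)$ yields
\[
\|\E[R\mid\Pi_t]\|^2\le4\ell\,\KL(P_{\mathbf V\mid\Pi_t}\|P_{\mathbf V}).
\]
Let $J_a(\omega)$ be the Fisher information of $\Pi_t$ about $u_a$. Taking expectations, we obtain
\begin{equation}\label{eq:fisher}
\sum_aJ_a(\omega)\le4\ell n^2B\quad\text{for every }\omega .
\end{equation}

The curve $u_a\mapsto\sqrt{p_u}$ has speed $\frac12\sqrt{J_a}$ in $L^2$. By Cauchy--Schwarz, any two laws on it have $H^2\le\frac14\int_{-1/2}^{1/2}J_a\,du_a$. Since $u_a$ is uniform, joint convexity gives
\[
\E H^2(P_{\Pi_t\mid\omega_{-a},u_a},P_{\Pi_t\mid\omega_{-a}})\le\tfrac14\E J_a .
\]
For any two laws, $H^2(P,P')$ is at least $(1-e^{-1/2})^2\ge1/7$ times $P(\ln(dP/dP')>1)$. Summing over $a$ and using~\eqref{eq:fisher} and~\eqref{eq:sizes} proves the lemma.
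\end{IEEEproof}

\subsection{Evidence Grows Slowly}
Changing $u_a$ at a fixed key alters a constant fraction of the ciphertext records. Encryption lets us realize the same change by altering only the $r$ records of the committee. Write $\mathcal G_{a,t}=(\omega_{-a},u_a,\Pi_t)$.

\begin{lemma}\label{lem:slow}
For each $a$ and $t<N$, there is a function $\zeta_{a,t}\ge0$ of $\mathcal G_{a,t}$ with $\E\zeta_{a,t}\le4\rho^{-1}m^{-3/2}$ such that
\begin{multline}\label{eq:jump}
\Pr[Z_{a,t+1}-Z_{a,t}>(1-\gamma)\lambda+2\mid\mathcal G_{a,t}]\\
\le2m^{-1-\gamma}+2\zeta_{a,t}
\end{multline}
and
\begin{equation}\label{eq:rest}
\Pr[Z_{a,N}-Z_{a,t}>2\mid\mathcal G_{a,t}]\le2\rho^4+2\zeta_{a,t}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $C$ be the list of the $\ell'\le\ell$ fresh ciphertexts of item $a$ for the epochs after $t$. Define $\zeta_{a,t}$ as the total variation distance between the laws of $C$ given $\mathcal G_{a,t}$ and given $(\omega_{-a},\Pi_t)$.

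We first show that both laws are nearly uniform. Let $\pi$ be the law of $\tau_a$ given $\mathcal G_{a,t}$, and let $\kappa$ be its relative entropy from the uniform law. Then $\E\kappa=I(\tau_a;\Pi_t\mid\omega_{-a},u_a)\le n^2B$. Given $\mathcal G_{a,t}$, the future indices and plaintexts are independent of $\tau_a$. The indices are distinct except with probability $\ell^2/m^3$. By Han's inequality, the marginal of $\pi$ on $\ell'$ distinct random positions has expected relative entropy at most $\ell\kappa/m^3$ from the uniform law. By Pinsker's and Jensen's inequalities, the expected distance from uniform of the law of $C$ given $\mathcal G_{a,t}$ is at most
\[
\ell^2/m^3+\sqrt{\ell n^2B/m^3}\le2\rho^{-1}m^{-3/2}.
\]
By convexity, the same holds given $(\omega_{-a},\Pi_t)$. This proves the bound on $\E\zeta_{a,t}$.

Now fix $\mathcal G_{a,t}$ and $t'>t$. Let $P$ and $P'$ be the laws of epochs $t+1,\ldots,t'$ given $\mathcal G_{a,t}$ and given $(\omega_{-a},\Pi_t)$, respectively. Then $Z_{a,t'}-Z_{a,t}=\ln(dP/dP')$.

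We couple the future data under the two conditionings. The keys of the other items are fixed. Their future ciphertexts have the same law in both cases and are independent of item $a$, so we take them equal. We couple the two copies of $C$ to agree with probability $1-\zeta_{a,t}$, and then draw $\tau_a$ from each conditional law. When the copies of $C$ agree, the two datasets differ only in the $r$ key records of $S_a$, in every future epoch.

Suppose that, for each such pair of data sequences, the laws of these epochs satisfy the $(\epsilon,\delta)$ inequality of Lemma~\ref{lem:basic}. Averaging gives $P(E)\le e^\epsilon P'(E)+\delta+\zeta_{a,t}$ for all $E$. For $E=\{\ln(dP/dP')>\epsilon+1\}$ we have $e^\epsilon P'(E)\le P(E)/e$. Hence
\begin{equation}\label{eq:tail}
P(Z_{a,t'}-Z_{a,t}>\epsilon+1)\le2\delta+2\zeta_{a,t}.
\end{equation}

For $t'=t+1$, take $\delta=m^{-1-\gamma}$. If the epoch has budget $\theta\rho$, Lemma~\ref{lem:basic} permits
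\[
\epsilon=\theta\rho r^2+2r\sqrt{\theta\rho(1+\gamma)\ln m}\le1+(1-\gamma)\lambda,
\]
by~\eqref{eq:gamma} and~\eqref{eq:r}. If it is a single pure step, we may take $\epsilon=r\sqrt{2B}\le1$. This proves~\eqref{eq:jump}. For $t'=N$, take $\delta=\rho^4$. Lemma~\ref{lem:basic} and~\eqref{eq:c} permit $\epsilon=r^2B+4\sqrt{r^2B\ln(1/\rho)}\le1$, which proves~\eqref{eq:rest}.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=(1-\gamma)\lambda+5$. Suppose that $Z_{a,N}>\Lambda$, and let $t$ be the first epoch with $Z_{a,t}>1$. Then either $Z_{a,t}-Z_{a,t-1}>(1-\gamma)\lambda+2$, or $Z_{a,N}-Z_{a,t}>2$. We bound the first event by~\eqref{eq:jump}. For the second, note that $\{Z_{a,t}>1\}$ is determined by $\mathcal G_{a,t}$, so we can combine~\eqref{eq:rest} with Lemma~\ref{lem:few}. Summing over $a$ and $t$ gives
\begin{multline*}
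\Pr[\max_aZ_{a,N}>\Lambda]\\
\le2Nm^{-\gamma}+14N\rho^{2}+16N\rho^{-1}m^{-1/2}.
\end{multline*}
This tends to zero, because $N\le1/\rho$ and $m=2^{\Theta(\rho^{-1/3})}$.

We may assume that the protocol always outputs a pair $(\hat a,\hat b)$. Let $G_b(u)=\Pr[\hat u_a(x,\tau_a)\in I_b\mid u_a=u]$. The bias is within $1/Q$ of $I_b$ with probability at most $3/Q$, so Chebyshev's inequality gives
\[
\E G_b(u_a)\le3/Q+Q^2/k\le4/Q .
\]
In the ideal experiment, $x$ is independent of $\Pi_N$ given $\omega$. The probability that the output is correct and $Z_{\hat a,N}\le\Lambda$ therefore equals
\[
\sum_a\E\big[\mathbf 1\{\hat a=a,\ Z_{a,N}\le\Lambda\}\,G_{\hat b}(u_a)\big].
\]
In the $a$-th term, replace $P_{\Pi_N\mid\omega_{-a},u_a}$ by $P_{\Pi_N\mid\omega_{-a}}$. By~\eqref{eq:Z}, this costs a factor of at most $e^\Lambda$. It makes $u_a$ independent of the transcript and leaves the law of the transcript unchanged. The sum is thus at most
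\[
e^\Lambda\,\frac4Q\sum_a\Pr[\hat a=a]\le\frac\eta2
\]
by~\eqref{eq:Q}. With Lemma~\ref{lem:fresh}, the real success probability is at most $\eta/2+o(1)\le\eta$.
\end{IEEEproof}

Theorems~\ref{thm:mech} and~\ref{thm:lower} imply that, on some dataset, the output of such a protocol is at total variation distance at least $1-2\eta$ from that of Algorithm~\ref{alg:mech}. The restriction $\theta<1$ cannot be relaxed, since at $\theta=1$ the algorithm is itself a permitted step. The number of records is also minimal up to a constant. Indeed, if $\rho n^2=o(1)$, group privacy and Pinsker's inequality make every $\rho$-zCDP mechanism nearly independent of its input.

\section{The Price of Gaussian Noise Addition}\label{sec:sim}
This section first shows that no mechanism is substantially harder to imitate than Algorithm~\ref{alg:mech}. It then applies both bounds to FL with many rounds.

\subsection{Noise Calculation for an Arbitrary Mechanism}
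\begin{theorem}\label{thm:upper}
Let $\rho\le1$, $n\ge2$ and $\eta\le1/2$. For every $\rho$-zCDP mechanism on $\mathcal X^n$, there is a Gaussian protocol with scalar queries and budget
\[
O\big(\rho^{2/3}\ln^3(n/\eta)\big)
\]
whose output is within total variation distance $\eta$ of that of the mechanism on every dataset. The implied constant is absolute.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The protocol uses the Poisson functional representation~\cite{LiElGamal,LiAnantharam}, which was applied to private mechanisms in~\cite{PPR}. It identifies the selected point by a binary search that exploits a growing gap, building on~\cite{Steinke,LM}. Its queries are Lipschitz extensions based on deletions, as in~\cite{Linder}, and we take a union bound over deletions as in~\cite{Ghazi}.

Hence, for constant $\eta$ and $C\rho^{-1/2}\le n\le\mathrm{poly}(1/\rho)$, the worst-case budget for simulating a $\rho$-zCDP mechanism is $\widetilde\Theta(\rho^{2/3})$. The answer is the same for scalar Gaussian protocols, vector Gaussian protocols and all $\theta\rho$-divided protocols.

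\subsection{Effect of the Number of Communication Rounds}
Consider $U$ MTs, each serving $n$ users. In each of $T$ rounds, every user supplies a new record, and the MT answers before the next records arrive. Privacy is at the user level, so adjacent inputs may differ in all records of one user. Call an FL algorithm \emph{$\bar\rho$-accounted} if the answer of MT $i$ in round $t$ is a $\rho_{i,t}$-zCDP mechanism chosen from the earlier transcript, and $\sum_t\rho_{i,t}\le\bar\rho$ always. A Gaussian protocol may take any number of steps within each round.

\begin{theorem}\label{thm:rounds}
Let $\bar\rho\le1$ and $\eta\le1/2$.

1) The answers of every $\bar\rho$-accounted algorithm can be reproduced jointly, within total variation distance $\eta$, by a Gaussian protocol in which each MT has budget $O(T^{1/3}\bar\rho^{2/3}\ln^3(nUT/\eta))$.

2) There is $c'>0$, depending only on $\eta$, such that the following holds for large $T/\bar\rho$. There is a task for one MT with $O_\eta(\sqrt{T/\bar\rho})$ users on which a $\bar\rho$-accounted algorithm answers each round correctly with probability at least $1-\eta$. Every Gaussian protocol with budget $c'T^{1/3}\bar\rho^{2/3}/\ln(T/\bar\rho)$ answers at most $2\eta T$ rounds correctly in expectation.
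\end{theorem}
\begin{IEEEproof}
For part 1), apply Theorem~\ref{thm:upper} to each answer with error $\eta/(UT)$. The errors add, and H\"older's inequality gives $\sum_t\rho_{i,t}^{2/3}\le T^{1/3}\bar\rho^{2/3}$.

For part 2), take $\rho=\bar\rho/T$ and $\theta=1/2$. Let the new data of each round be an independent draw from $\mu$, and ask for a correct output on these data. Algorithm~\ref{alg:mech} gives the positive claim.

Let $B$ be as in~\eqref{eq:B}, and consider a Gaussian protocol with budget $\eta TB$. Fix a round, and condition on all earlier data and messages. Stop the round just before its charge would exceed $B$. What remains is a Gaussian protocol of budget $B$ on a draw from $\mu$. By Theorem~\ref{thm:lower}, the round is correct while spending at most $B$ with probability at most $\eta$. At most $\eta T$ rounds can spend more than $B$. The claim follows with $c'=\eta c$.
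\end{IEEEproof}

Thus an algorithm with a constant total budget can require a budget of nearly $T^{1/3}$ once its uploads must be Gaussian. No allocation scheme removes this loss in general.

\section{Conclusion}\label{sec:concl}
We have determined, up to logarithmic factors, the cost of implementing concentrated DP by Gaussian noise addition. It is $\rho^{2/3}$ for one upload at level $\rho$, and a factor $T^{1/3}$ over $T$ rounds at a constant total budget. For a single upload, the cost is unchanged if pure DP mechanisms and all mechanisms of slightly smaller level are also available.

These are worst-case statements about summed zCDP charges, and they do not show that noisy gradient descent is suboptimal for a standard learning problem. The hard task has records of length exponential in $\rho^{-1/3}$, and the simulation is not computationally efficient. It remains open whether the separation persists for short records, and what the exact logarithmic factors are.

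\appendices
\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
Put $s=\alpha-1$, $w=\alpha s\rho$ and $h(z)=e^{sz}-1+s(e^{-z}-1)$. Then $h(0)=h'(0)=0$ and $h''(z)\le\alpha se^{\alpha|z|}$. Since $\E_Pe^{-Z}=1$,
\[
\E_Pe^{sZ}=1+\E_Ph(Z)\le1+\frac{\alpha s}{2}\,\E_P\big[Z^2e^{\alpha|Z|}\big].
\]
For $\epsilon\le1$, the AM--GM inequality gives
\[
\alpha\epsilon\le1+s\epsilon\le1+(1-\gamma)w+\frac{\epsilon^2}{4(1-\gamma)\rho}.
\]
Off $E$, the contribution to $\E_P[Z^2e^{\alpha|Z|}]$ is therefore at most $e^2\epsilon_0^2e^{(1-\gamma)w}\le\gamma\rho e^{(1-\gamma)w}$. On $E$, it is at most $\gamma\rho e^{(1-\gamma)w}$ by the second hypothesis. Hence
\[
\E_Pe^{sZ}\le1+\gamma we^{(1-\gamma)w}\le1+\int_{(1-\gamma)w}^we^v\,dv\le e^w ,
\]
as required. \hfill$\square$

\section{Proof of Lemma~\ref{lem:fresh}}\label{app:fresh}
Fix $\omega$ and $\Pi_{t-1}$. Let $K_c$ be the law of epoch $t$ when the ciphertext records are $c$, and let $\bar K=\E_CK_C$, where $C$ is drawn given $\omega$. The ideal experiment uses $\bar K$. The real one uses $K_{c(x)}$, where $c(x)$ denotes the ciphertext records of $x$. Put $h_t=H^2(\bar K,K_{c(x)})$.

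The $k$ records of $C$ are independent. Let $C'$ be an independent copy of $C$, and let $C^{(i)}$ be $C$ with its $i$-th record redrawn. In the ideal experiment, $c(x)$ is independent of $\Pi_{t-1}$ given $\omega$. We apply convexity, then the Efron--Stein inequality to the square root of the density of $K_C$ at each output, and then Lemma~\ref{lem:basic}. This gives
\begin{align*}
\E[h_t\mid\omega,\Pi_{t-1}]&\le\E H^2(K_C,K_{C'})\\
&\le\sum_{i=1}^k\E H^2(K_C,K_{C^{(i)}})\\
&\le k\,\E_{\bar K}[\text{charge of epoch }t].
\end{align*}
Therefore $\E\sum_th_t\le kB$ in the ideal experiment.

Let $\xi_t=\sqrt{dK_{c(x)}/d\bar K}-1$, evaluated at the output of epoch $t$. Given $(\omega,x,\Pi_{t-1})$, it has mean $-h_t/2$ and second moment $h_t$ in the ideal experiment. Orthogonality of martingale differences gives
\[
\E\sum_t\xi_t^2\le kB,\qquad\E\Big|\sum_t\xi_t\Big|\le\sqrt{kB}+\frac{kB}2 .
\]
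The required distance is $\E(1-\prod_t(1+\xi_t)^2)_+$, and
\[
\Big(1-\prod_t(1+\xi_t)^2\Big)_+\le2\Big|\sum_t\xi_t\Big|+4\sum_t\xi_t^2 .
\]
This is clear if some $\xi_t<-1/2$. Otherwise it follows from $\ln(1+\xi)\ge\xi-\xi^2$ and $e^v\ge1+v$. Taking expectations finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a default record. For $D\subseteq[n]$, let $x^D$ be $x$ with the positions in $D$ set to the default. The dataset $x^{[n]}$ is known to the server.

\subsection{Queries of Low Sensitivity}
For $f:\mathcal X^n\to\mathbb R$ and $s>0$, define
\[
f^{[s]}(x)=\max_{D}\min_{E}\Big\{f(x^{D\cup E})+\frac{|E|-|D|}{s}\Big\}.
\]
This function has sensitivity at most $2/s$. Indeed, let $x,x'$ differ in position $i$, and let $D$ be optimal for $x$. Use $D\cup\{i\}$ for $x'$. For every $E$, the resulting term is at least the term of $(D,E\cup\{i\})$ for $x$, minus $2/s$.

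Moreover, $f^{[s]}(x)=f(x)$ whenever
\begin{equation}\label{eq:down}
|f(x^D)-f(x)|\le|D|/s\quad\text{for all }D.
\end{equation}
Taking $D=\emptyset$ gives one inequality, and taking $E=\emptyset$ gives the other.

\subsection{The Protocol}
Let $L=\lceil C\ln(n/\eta)\rceil$ for a large absolute constant $C$, and let
\[
g(s)=\rho s^2+3\sqrt{\rho Ls^3}.
\]
For $j\ge0$, define $s_j>0$ by $g(s_j)=(j+1)/(48L)$. Put $J=\lceil48Lg(n)\rceil$, so that $s_J\ge n$.

Let $p_z>0$ be the density of $P_z$ with respect to $P_{x^{[n]}}$. A \emph{copy} is a Poisson process $(Y_i,T_i)_i$ with intensity $P_{x^{[n]}}$ times Lebesgue measure on $(0,\infty)$. Each point also has an independent uniform infinite bit string, called its \emph{name}. The score of point $i$ under $z$ is $\sigma_i(z)=\ln(p_z(Y_i)/T_i)$.

By the mapping theorem, for fixed $z$ the numbers $e^{-\sigma_i(z)}$ form a unit-rate Poisson process. The labels $Y_i$, listed in order of score, are independent draws from $P_z$ and are independent of the scores. The gap between the two highest scores is exponential with mean $1$. Let $\Gamma(z)$ be the minimum of this gap and $1$.

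The server draws $3L$ independent copies. Every query has noise variance $1/(32L)$, so a query $f^{[s]}$ has charge $64L/s^2$.
\begin{enumerate}
\item Query $\Gamma^{[s_L]}$ for each copy, and keep the copy with the largest answer.
\item For $j=0,\ldots,J-1$, extend the current prefix of $j$ bits as follows. Among the points whose names start with this prefix, take the one with the highest score under $z$, and let $f_j(z)\in\{0,1\}$ be the next bit of its name. Query $f_j^{[s_j]}$ and append the bit nearest to the answer.
\item Among the points whose names start with the final prefix, output the label of the one with the highest score under $x^{[n]}$.
\end{enumerate}

One of the two terms of $g(s_j)$ is at least $g(s_j)/2$. Hence
\[
s_j^{-2}=O\Big(\frac{\rho L}{j+1}+\frac{\rho^{2/3}L^2}{(j+1)^{4/3}}\Big).
\]
Since $J=O(n^2L^{3/2})$ and $\rho\le1$, the total charge is
\[
64L\Big(3Ls_L^{-2}+\sum_{j<J}s_j^{-2}\Big)=O(\rho^{2/3}L^3).
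\]

\subsection{Correctness}
Fix $x$ and one copy, and let $W$ be its highest-scoring point under $x$. Let $|D|=s\ge1$. By group privacy and Lemma~\ref{lem:basic} in both directions, the event $|\ln(p_x/p_{x^D})|>g(s)$ has probability at most $2e^{-2Ls}$ under either law. (The lower tail under one law is at most the upper tail under the other.) There are at most $n^s\le e^{Ls}$ such sets $D$. So, except with probability $16e^{-L}$,
\begin{equation}\label{eq:stable}
|\sigma_i(x^D)-\sigma_i(x)|\le g(|D|)
\end{equation}
for every $D$ and every point $i$ that is among the top two under $x$ or under $x^D$.

On this event, the two highest scores each move by at most $g(|D|)$. Since $g(s)/s$ increases and $2g(s_L)\le1$,
\[
|\Gamma(x^D)-\Gamma(x)|\le\min\{1,2g(|D|)\}\le|D|/s_L .
\]
Thus $\Gamma^{[s_L]}(x)=\Gamma(x)$ by~\eqref{eq:down}.

We claim that, except with a further probability $(1+nL)e^{-L}$, the following holds if $\Gamma(x)\ge1/2$.
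\begin{itemize}
\item[$(*)$] For all $j\le J$ and $|D|\le s_j$, the point $W$ has the highest score under $x^D$ among the points that share the first $j$ bits of its name.
\end{itemize}
If $g(|D|)<1/4$, then~\eqref{eq:stable} and the gap show that $W$ is the overall winner under $x^D$.

Now consider a size $s=|D|$ with $g(s)\ge1/4$. Except with probability $e^{-L}$, we have $e^{-\sigma_W(x)}\le L$. Any point that beats $W$ under some $x^D$ with $|D|=s$ then satisfies
\begin{equation}\label{eq:rival}
T_i\le Le^{g(s)}\max_{|D|=s}p_{x^D}(Y_i).
\end{equation}
With $\alpha=1+\sqrt{L/(\rho s)}$, H\"older's inequality gives
\begin{align*}
\E_{P_x}\max_{|D|=s}\frac{p_{x^D}}{p_x}
&\le\Big(\sum_{|D|=s}\E_{P_x}\Big(\frac{p_{x^D}}{p_x}\Big)^\alpha\Big)^{1/\alpha}\\
&\le e^{sL/\alpha+(\alpha-1)\rho s^2}\le e^{g(s)} .
\end{align*}
So the expected number of points satisfying~\eqref{eq:rival} is at most $Le^{2g(s)}$. Let $j$ be the least index with $s_j\ge s$. Then $j\ge48Lg(s)-1\ge44Lg(s)$, and hence $2^{-j}\le e^{-2g(s)-L}$. The names are independent of the process. Thus the probability that such a point, other than $W$, shares its first $j$ bits with $W$ is at most $Le^{-L}$. A union bound over $s\le n$ proves the claim.

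Each copy has $\Gamma(x)=1$ with probability $1/e$, so some copy does, except with probability $e^{-L}$. All noise values are below $1/4$ in absolute value, except with probability $2(3L+J)e^{-L}$. Over all copies, the exceptional events have total probability $O(n^2L^2e^{-L})\le\eta$.

Outside them, the kept copy has $\Gamma(x)\ge1/2$. By $(*)$, \eqref{eq:down} and induction on $j$, the protocol recovers the first $J$ bits of the name of $W$. By $(*)$ with $j=J$ and $D=[n]$, it outputs $Y_W$.

Finally, consider selecting the copy by the true values $\Gamma(x)$ plus the same noise. This selection depends only on scores and noise, so the label of its winner has law exactly $P_x$. The protocol outputs that label with probability at least $1-\eta$. \hfill$\square$

\end{document}
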